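# More Edits, Less Damage, Up to a Point: Minimax Laws for Editing One Layer from an I.I.D. Stream

Claude

*Autonomous unpublished manuscript*

## Abstract

Lifelong model editors that normalize by running statistics show a **positive cumulative effect**: earlier edits help later ones. We determine how large this effect can be, when it ends, and when it needs a warm-up. We study edits to one $d\times d_h$ matrix. Requests are i.i.d., and each is judged by one score that is approximately linear in the layer's output. Keys and value gradients satisfy a fourth-moment condition, but their covariances and mutual dependence are arbitrary and unknown. Forgetting and collateral damage are measured by squared error capped at one. For $T$ edits after $r\le T$ warm-up requests, we prove that their sum has minimax order
$$\min\Big\{1,\ \sqrt\varepsilon,\ \frac{\varepsilon T}{r}\Big\},\qquad \varepsilon=\frac{T}{\min(T,d)\,\min(T,d_h)} .$$
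The error of the **whole stream** therefore falls with $T$, levels off, and returns to a constant only at $T\asymp dd_h$. A one-pass editor with fixed memory attains this rate, and the lower bound covers every algorithm. For independent Gaussian keys and gradients, linear scores and random-sign targets, we also compute the minimax squared damage exactly, and bound it above and below for each pair of covariance spectra.

## 1. Introduction

Lifelong Model Editing (LME) writes a stream of factual corrections into a trained model. Each correction should survive later ones, and unrelated predictions should stay as they were. Editors based on Lifelong Normalization (LN) have been run for two million edits (Gu et al., 2025).

Ma et al. (2026) found that these editors handle the second half of a stream better after processing the first half. They attribute this to improving running statistics, and they add a warm-up stage and full whitening. Under a decaying-drift assumption, they bound the error of those statistics and the size of individual updates. These bounds do not control the model's predictions, or weigh the information in earlier edits against the interference they cause. This leaves the following question.

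> **Q.** *Can more edits cause less total harm? If so, by how much, for how long, and what must an editor do to obtain this?*

We answer it for a single edited layer. The mechanism is that a weight matrix has two sides. From $T$ requests, an editor can whiten about $T$ key directions and about $T$ gradient directions. It can then spread each edit over about $T^2$ coordinates, so the $T$ edits together cost about $1/T$.

A second mechanism works against this. When keys and gradients are dependent, the edits share a component that leaks to unrelated queries. Removing it requires requests that the editor observes but does not carry out.

We make three contributions.

- **The optimal rate.** We prove matching upper and lower bounds for dependent, possibly heavy-tailed features and approximately linear scores (Theorem 3.2). In the worst case, an editor that honors every request and has no warm-up causes constant damage.
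- **Exact constants and spectra.** In an independent Gaussian model, we find the minimax damage exactly (Theorem 3.3). We also give bounds for each spectrum (Theorem 3.4). For two power laws with a common exponent, the effect appears above exponent $3/4$.
- **An optimal editor.** All upper bounds are attained by versions of ReNorm, which keeps only running sums and renormalizes past edits on both sides (Section 4).

## 2. Preliminaries

### 2.1. Lifelong Model Editing

An editor replaces a matrix $W_0\in\mathbb R^{d\times d_h}$ by $W_0+\Delta$. A *request* $(h,f,v,y)$ has four parts:

- the key $h\in\mathbb R^{d_h}$, which is the layer's input;
- the change $f(\delta)$ in a score, such as a logit margin, when the layer's output is shifted by $\delta$;
- the value gradient $v=\nabla f(0)\in\mathbb R^d$, taken at the unedited model;
- the requested score change $y\in[-1,1]$.

The editor sees $(v_s,h_s,y_s)$ for $N=r+T$ i.i.d. requests. The first $r$ are warm-up requests and need not be carried out. With $(h,f,v,y)$ a fresh request, define *forgetting* and *damage* by
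$$\mathrm{Fgt}=\frac1T\sum_{s>r}\mathbb E\min\{1,(f_s(\Delta h_s)-y_s)^2\},\qquad \mathrm{Dmg}=\mathbb E\min\{1,f(\Delta h)^2\}.$$
These measure failures of Efficacy and Specificity after all $T$ edits. Damage is the effect of the total update and is not divided by $T$.

An editor may be any randomized function of its observations. Our lower bounds thus allow replay and unlimited computation. We write $\Sigma=\mathbb E vv^\top$ and $C=\mathbb E hh^\top$, and assume both are positive definite. The symbols $\lesssim$ and $\asymp$ hide universal constants unless stated otherwise.

### 2.2. Lifelong Normalization Strategy

LN editors append terms $\tilde v_s\phi_s^\top$ to the weights. Here $\phi_s$ comes from a ridge regression on the keys, and $\tilde v_s$ is the gradient after centering and rescaling by running statistics. UltraEdit rescales each coordinate (Gu et al., 2025). StableEdit applies the inverse square root of the running covariance (Ma et al., 2026). Neither revises a term after appending it.

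## 3. Analysis of the Positive Cumulative Effect

We first find the optimal rate for general streams. We then specialize to a Gaussian model to obtain exact constants and the dependence on the spectra.

### 3.1. The Optimal Rate for Dependent Streams

**Assumption 3.1 (Regularity).** Fix $\kappa\ge2$.

(a) *Moments.* For $z=\Sigma^{-1/2}v$ and for $z=C^{-1/2}h$, every symmetric $M$ satisfies $\operatorname{Var}(z^\top Mz)\le\kappa\|M\|_F^2$.

(b) *Approximate linearity.* Almost surely, for every $\delta\in\mathbb R^d$,
$$\mathbb E\big[\min\{1,(f(\delta)-v^\top\delta)^2\}\,\big|\,v,h,y\big]\le\kappa\,\delta^\top\Sigma\delta .$$

Let $\mathcal P_\kappa$ be the class of such laws. It restricts neither the condition numbers of $\Sigma$ and $C$ nor the dependence among $v$, $h$ and $y$.

Part (a) holds for Gaussian vectors, and for linear images of independent standardized coordinates with bounded fourth moments. Part (b) holds for linear scores, such as a logit difference before the final rescaling when the last MLP projection is edited. It also holds whenever $-2\kappa\Sigma\preceq\nabla^2f\preceq2\kappa\Sigma$.

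**Theorem 3.2 (Minimax Law of Lifelong Editing).** *Let $T\ge1$ and $0\le r\le T$. Put*
$$\varepsilon=\frac{T}{\min(T,d)\min(T,d_h)},\qquad \rho=\min\Big\{1,\sqrt\varepsilon,\frac{\varepsilon T}{r}\Big\},$$
*with $\varepsilon T/0=\infty$. Constants below depend only on $\kappa$.*

*(a) **Optimal rate.** We have*
$$\inf_{\text{editors}}\ \sup_{\mathcal P_\kappa}\ (\mathrm{Fgt}+\mathrm{Dmg})\asymp\rho .$$
*The upper bound is attained in one pass, storing $O(d^2+d_h^2)$ numbers. The lower bound holds already for linear scores, $y\equiv1$ and jointly Gaussian $(v,h)$.*

*(b) **Necessity of warm-up.** On that Gaussian family, any editor that always achieves $v_s^\top\Delta h_s\ge1/2$ for all $s>r$ has worst-case damage $\gtrsim\min\{1,\varepsilon T/r\}$.*

*(c) **Balanced streams.** For laws in $\mathcal P_\kappa$ with $\mathbb E[yvh^\top]=0$, a one-pass editor attains $\mathrm{Fgt}+\mathrm{Dmg}\lesssim\varepsilon$, even when $r=0$.*

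For $d\le d_h$, part (a) gives three phases.

| Number of edits | Optimal error, $r=0$ | Optimal error, $r=T$ |
|---|---|---|
| $T\le d$ | $T^{-1/2}$ | $1/T$ |
| $d\le T\le d_h$ | $d^{-1/2}$ | $1/d$ |
| $d_h\le T\le dd_h$ | $\sqrt{T/(dd_h)}$ | $T/(dd_h)$ |

The first row is a strong form of the positive cumulative effect. A longer stream can be handled with less total error, long before either covariance can be estimated in full.

Part (b) identifies a role for warm-up that edits cannot fill: it supplies requests against which the update can be centered. When the warm-up is too short, our editor gives up a fraction of order $\sqrt\varepsilon$ of the edits for this purpose. These count as failures in $\mathrm{Fgt}$, and part (a) shows that no editor finds a better trade in order. See Appendices B.1 and B.2 for the proofs.

### 3.2. The Exact Law for Independent Gaussian Streams

In the *independent Gaussian model*, scores are linear, and $v\sim\mathcal N(0,\Sigma)$, $h\sim\mathcal N(0,C)$ and a uniform sign $y$ are independent. Let $\mathrm{Fgt}_2$ and $\mathrm{Dmg}_2$ be the two errors without the cap at one. Define the *gain*
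$$\gamma=\frac1T\sum_{s>r}\mathbb E\,y_sv_s^\top\Delta h_s .$$
Exact editors have $\gamma=1$, and every editor has $\gamma\ge1-\sqrt{\mathrm{Fgt}_2}$. For $N\ge3$, let
$$J_d(N)=\sum_{i=1}^{\min(d,N-2)}\frac{(N-i)(N-i-1)}{N(N-1)} .$$
This equals $(N-2)/3$ for $N\le d+2$, and increases to $d$ as $N\to\infty$.

**Theorem 3.3 (Exact Minimax Damage).** *In the independent Gaussian model, let $r\ge0$ be arbitrary and $N\ge3$. Among editors with $\gamma\ge1$ for all $\Sigma,C\succ0$,*
$$\min_{\text{editors}}\ \sup_{\Sigma,C}\ \mathrm{Dmg}_2=\frac{T}{J_d(N)\,J_{d_h}(N)} .$$
*A one-pass editor has exactly this damage for every $\Sigma,C$. For $r=0$, it also satisfies $\mathrm{Fgt}_2\le3\,\mathrm{Dmg}_2$.*

For $r=0$, the value is **strictly decreasing** on $3\le T\le\max(d,d_h)+2$. It equals $9T/(T-2)^2$ while $T\le\min(d,d_h)+2$.

Taking $T=1$ and $r=t-1$ gives an inverse-square law: the minimax cost of the $t$-th edit alone is $9/(t-2)^2$ for $3\le t\le\min(d,d_h)+2$. The proof is in Appendix B.4.

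### 3.3. From Worst Cases to Individual Spectra

The effect also occurs for fixed spectra. Let $\lambda_1\ge\dots\ge\lambda_d$ be the eigenvalues of $\Sigma$. Flatten the top $k$ and take the effective rank:
$$R_k(\Sigma)=\frac{\big(\sum_j\min(\lambda_j,\lambda_k)\big)^2}{\sum_j\min(\lambda_j,\lambda_k)^2},\qquad R_k(\Sigma)=d\ \text{ for }k\ge d .$$
This is nondecreasing in $k$ and lies between $\min(k,d)$ and $d$.

**Theorem 3.4 (Spectral Law).** *In the independent Gaussian model, let $N\ge40$ and $d,d_h\ge2$. Fix the spectra of $\Sigma$ and $C$, and let their eigenvectors be unknown. The minimax value $D^*$ of $\mathrm{Dmg}_2$, subject to $\gamma\ge1$ for all eigenvectors, satisfies*
$$\frac{T}{R_{2N}(\Sigma)R_{2N}(C)}\ \lesssim\ D^*\ \lesssim\ \frac{T}{R_{\lfloor N/4\rfloor}(\Sigma)R_{\lfloor N/4\rfloor}(C)} .$$
*The lower bound allows the editor to know the spectra. The upper bound is attained by a one-pass editor that does not know them.*

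Suppose the spectra are $j^{-\alpha}$ and $j^{-\alpha'}$, with positive exponents other than $1/2$ and $1$. Put $\theta=\min\{1,(2\alpha-1)_+\}$, and define $\theta'$ likewise. Summing the series gives $R_k(\Sigma)\asymp d(k/d)^\theta$ for $k\le d$. Hence, for $r=0$ and $40\le T\le\min(d,d_h)$,
$$D^*\asymp T^{1-\theta-\theta'}\,d^{\theta-1}\,d_h^{\theta'-1},$$
with constants depending on the exponents. Total damage decays polynomially in $T$ exactly when $\theta+\theta'>1$. For $\alpha=\alpha'$, this means $\alpha>3/4$. The proof of the theorem is in Appendix B.5.

## 4. Attaining the Limit: ReNorm

ReNorm accumulates unnormalized sums of $y_sv_sh_s^\top$ and applies the current normalizers to the whole sum. Later requests thereby reduce the damage done by earlier edits.

**General version (Theorem 3.2).** The inputs are $T$, $r$ and $\kappa$. Let $c_0$ be a small universal constant. If $\varepsilon>1/4$ or $c_0T<\kappa$, return $\Delta=0$. Otherwise proceed as follows.

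1. *Restrict.* Keep the first $k=\min\{d,\lfloor c_0T/\kappa\rfloor\}$ coordinates of each gradient, and the first $k'=\min\{d_h,\lfloor c_0T/\kappa\rfloor\}$ coordinates of each key.
2. *Split.* Divide the $N$ requests by parity into halves $I_0,I_1$. Let $\hat\Sigma_b,\hat C_b$ be the empirical second moments of half $b$.
3. *Center.* Call the first $m=\max\{r,\lceil T\sqrt\varepsilon\rceil\}$ requests *references*. Give all other requests weight $c_s=1$. Give the references in each half a common weight such that $\sum_{s\in I_b}c_s=0$. Put $G_b=\sum_{s\in I_b}c_sy_sv_sh_s^\top$.
4. *Normalize.* With $A_b=\hat\Sigma_{1-b}^{-1}$ and $B_b=\hat C_{1-b}^{-1}$, output
$$\Delta=\sum_{b=0}^1\frac{A_bG_bB_b}{\operatorname{tr}(A_b\hat\Sigma_b)\,\operatorname{tr}(B_b\hat C_b)},\tag{1}$$
padded with zeros. Return $0$ if an inverse does not exist.

Each half needs four running sums: two second moments, and $\sum y_sv_sh_s^\top$ over its references and over its other requests. For balanced streams, use no references and set $c_s=\mathbf 1\{s>r\}$.

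**Gaussian versions.** Output $\Delta=AGB$, where $G=\sum_{s>r}y_sv_sh_s^\top$. The matrix $A$ is built from $S=\sum_{s\le N}v_sv_s^\top$, and $B$ is built from the keys in the same way.

For Theorem 3.3, let $LL^\top$ be the Cholesky factorization of the leading block of $S$ of size $\min(d,N-2)$. Padding with zeros, set
$$A=\frac{L^{-\top}\operatorname{diag}(w_i)L^{-1}}{J_d(N)},\qquad w_i=\frac{(N-i)(N-i-1)}{N-1}.\tag{2}$$

For Theorem 3.4, let $(l_i,u_i)$ be the eigenpairs of $S$ in decreasing order. Set
$$A=\frac Nk\sum_{k<i\le2k}\frac{u_iu_i^\top}{l_i},\qquad k=\lfloor\min(N/4,d/2)\rfloor.\tag{3}$$

## 5. Quantitative Consequences

We report no experiments on language models. The following observations are consequences of the independent Gaussian model.

**Obs 1: The falling phase is long at realistic widths.** Take $d=4096$, $d_h=14336$ and $r=0$. Theorem 3.3 gives these values.

| $T$ | $10^2$ | $10^3$ | $10^4$ | $2\cdot10^4$ | $2\cdot10^6$ |
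|---|---|---|---|---|---|
| Minimax damage | 0.094 | 0.0090 | 0.0011 | 0.00093 | 0.034 |

Two million edits have smaller minimax damage than one hundred.

**Obs 2: The gradient normalizer limits the lifetime.** The next result covers idealized LN editors with exact gradient statistics and any processing of the keys.

**Proposition 5.1.** *In the independent Gaussian model, let $\Delta=\sum_{s>r}y_sPv_s\phi_s^\top$. Suppose $P$ is deterministic and the $\phi_s$ depend on the data only through the keys. If $\gamma\ge1$, then*
$$\mathrm{Dmg}_2\ge\frac{T}{d_h}\cdot\frac{\operatorname{tr}(P^\top\Sigma P\Sigma)}{(\operatorname{tr}P\Sigma)^2}.$$
*Equality holds when $\phi_s$ is a suitable fixed multiple of $C^{-1}h_s$.*

Take $\lambda_j=j^{-\alpha}$ with $1<\alpha<2$. At constant damage, raw gradients then allow order $d_h$ edits. The same holds for coordinatewise rescaling when $\Sigma$ has constant diagonal. Whitening, $P=\Sigma^{-1/2}$, allows order $d^{2-\alpha}d_h$ edits, and ReNorm allows order $dd_h$. The proof is in Appendix B.6.

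## 6. Related Work

**Lifelong Model Editing.** The positive cumulative effect, and its explanation through running statistics, are due to Ma et al. (2026). Liu et al. (2026) analyze norm growth in locate-then-edit methods. Gupta et al. (2025) study how many precomputed keys those methods need, using an invertibility argument and experiments, and leave sequential editing open. To our knowledge, no earlier work gives minimax rates for editing with unknown feature geometry.

**Two-Sided Preconditioning and Capacity.** Multiplying a gradient by inverse second moments on both sides is the K-FAC idea of Martens and Grosse (2015). CrispEdit uses running K-FAC factors for editing (Ikram et al., 2026). Kim et al. (2026) analyze the corresponding Newton step for Gaussian associative memory, and Barnfield et al. (2026) study sharp storage thresholds in that setting. A capacity comparable to the parameter count, up to logarithms, is therefore known. Our contribution is the optimal error along the whole stream, including its falling phase and the cost of dependence. Centered Hebbian rules (Dayan and Willshaw, 1991) and cross-fitting (Chernozhukov et al., 2018) are also established ideas.

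**Interpolation and Covariance Estimation.** Muthukumar et al. (2020) show that fitting $T$ noisy labels with $p$ parameters costs at least order $T/p$. This corresponds to the rising phase of Theorem 3.3. Oravkin and Rebeschini (2021) find optimal response-linear interpolators for a known covariance. Our $R_k$ and the head–tail splitting in Appendix B.5 adapt ideas of Bartlett et al. (2020). The matrix (2) is, up to scale, a classical triangular estimator of a precision matrix (James and Stein, 1961; Krishnamoorthy and Gupta, 1989).

## 7. Conclusion

For one layer and i.i.d. requests satisfying Assumption 3.1, we determined the optimal editing error for every stream length and every warm-up $r\le T$. More edits lower this error until $T$ reaches the smaller width of the layer. The error stays small until $T$ is comparable to the number of parameters.

The results concern one score per request, with gradients read at the unedited model. They do not cover paraphrases, decoding over a full vocabulary, distribution shift, or the feedback in editors that read gradients at the edited model.

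## References

- Barnfield, Kim, Nichani, Lee, Lu (2026). Sharp capacity thresholds in linear associative memory. arXiv:2605.05189.
- Bartlett, Long, Lugosi, Tsigler (2020). Benign overfitting in linear regression. *PNAS*.
- Chernozhukov et al. (2018). Double/debiased machine learning for treatment and structural parameters. *Econometrics Journal*.
- Dayan, Willshaw (1991). Optimising synaptic learning rules in linear associative memories. *Biological Cybernetics*.
- Dickey (1967). Matricvariate generalizations of the multivariate t distribution and the inverted multivariate t distribution. *Annals of Mathematical Statistics*.
- Gu, Huang, Gu, Zhang (2025). UltraEdit. arXiv:2505.14679.
- Gupta, Lu, Hartvigsen, Anumanchipalli (2025). Efficient knowledge editing via minimal precomputation. arXiv:2506.04226.
- Halko, Martinsson, Tropp (2011). Finding structure with randomness. *SIAM Review*.
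- Ikram, Firouzkouhi, Tu, Soltanolkotabi, Rashidinejad (2026). CrispEdit. arXiv:2602.15823.
- James, Stein (1961). Estimation with quadratic loss. *Fourth Berkeley Symposium*.
- Janson (1997). *Gaussian Hilbert Spaces*.
- Kim, Nichani, Wu, Bietti, Lee (2026). Sharp capacity scaling of spectral optimizers in learning associative memory. arXiv:2603.26554.
- Krishnamoorthy, Gupta (1989). Improved minimax estimation of a normal precision matrix. *Canadian Journal of Statistics*.
- Liu, Zhu, Miao, Fujisawa (2026). Norm anchors make model edits last. arXiv:2602.02543.
- Ma, Chen, Liu, Xu, Zheng, Xu, Chen (2026). More edits, more stable: Understanding the lifelong normalization in sequential model editing. arXiv:2605.11836.
- Martens, Grosse (2015). Optimizing neural networks with Kronecker-factored approximate curvature. *ICML*.
- Muthukumar, Vodrahalli, Subramanian, Sahai (2020). Harmless interpolation of noisy data in regression. arXiv:1903.09139.
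- Oliveira (2016). The lower tail of random quadratic forms with applications to ordinary least squares. *Probability Theory and Related Fields*.
- Oravkin, Rebeschini (2021). On optimal interpolation in linear regression. arXiv:2110.11258.
- Vershynin (2018). *High-Dimensional Probability*.

## Appendix A. Standard Tools

We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the operator norm.

**(T1)** (Oliveira, 2016.) There is a universal $c>0$ with the following property. Let $z_1,\dots,z_n\in\mathbb R^k$ be i.i.d., with $\mathbb Ezz^\top=I$ and $\mathbb E(a^\top z)^4\le\beta|a|^4$ for all $a$. If $k\le cn/\beta$, then $n^{-1}\sum z_iz_i^\top\succeq I/2$ with probability at least $1-2e^{-cn/\beta}$.

**(T2)** (Janson, 1997, Ch. 5.) For polynomials of degree at most four in Gaussian variables, the $L^1$, $L^2$ and $L^4$ norms are equivalent up to universal constants.

**(T3)** (Halko et al., 2011, §10.) A $q\times m$ standard Gaussian matrix satisfies $\|s_{\max}^2\|_{L^4}\lesssim q+m$. If $q\ge\max(2m,40)$, it also satisfies $\|s_{\min}^{-2}\|_{L^4}\lesssim1/q$.

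**(T4)** (Vershynin, 2018, Ch. 5.) An $\ell$-Lipschitz function of a standard Gaussian vector exceeds its mean by $\ell t$ with probability at most $2e^{-ct^2}$, for a universal $c>0$.

## Appendix B. Theoretical Proofs and Derivations

### B.1. Proof of Theorem 3.2: Upper Bounds

Constants here depend on $\kappa$. Since $\rho\ge\min\{1,\varepsilon\}\ge1/T$, the claims are trivial if $\varepsilon>1/4$ or $c_0T<\kappa$. Otherwise $2\le m\le T$, and
$$kk'\gtrsim\frac T\varepsilon,\qquad \frac1k+\frac1{k'}\lesssim\varepsilon\le\rho,\qquad \frac{\varepsilon T}m\le\rho,\qquad \frac{m-r}T\le2\rho .\tag{4}$$
For the last inequality, $m>r$ forces $r<T\sqrt\varepsilon$, and hence $\rho=\sqrt\varepsilon$. The edits used as references thus contribute at most $2\rho$ to $\mathrm{Fgt}$.

For the update (1), the quantities $v^\top\Delta h$ and $(\Delta h)^\top\Sigma(\Delta h)$ are invariant under invertible linear changes of the retained coordinates. We therefore take the restricted vectors $v\in\mathbb R^k$ and $h\in\mathbb R^{k'}$ to have identity second moments. The second quantity becomes $|\Delta h|^2$.

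These vectors are images of the full whitened vectors under matrices with orthonormal rows, so they inherit Assumption 3.1(a). In particular, $\mathbb E(a^\top v)^4\le(1+\kappa)|a|^4$, and likewise for $h$. By Cauchy–Schwarz, whatever the dependence,
$$\mathbb E(a^\top v)^2(u^\top h)^2\le(1+\kappa)|a|^2|u|^2,\qquad \mathbb E|v|^2|h|^2\le(1+\kappa)kk'.\tag{5}$$

**Step 1: A good event.** Let $\mathcal G$ be the event that each of the four empirical second moments is $\succeq I/2$ and has trace at most twice its dimension. Each half contains at least $T/3$ requests. For small $c_0$, (T1) and Chebyshev's inequality give $\mathbb P(\mathcal G^c)\lesssim1/T\le\varepsilon$.

On $\mathcal G$ we have $A_b,B_b\preceq2I$ and $\operatorname{tr}A_b\ge k^2/\operatorname{tr}\hat\Sigma_{1-b}\ge k/2$. Hence
$$\bar\alpha_b:=\operatorname{tr}(A_b\hat\Sigma_b)\ge k/4,\qquad \bar\beta_b:=\operatorname{tr}(B_b\hat C_b)\ge k'/4 .$$

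**Step 2: Interference.** Let the *probe* $(v,h)$ be a fresh request, or an edit $s$ that is not a reference. Define $G_b^\circ$ by deleting the probe's own summand from $G_b$, if it has one.

The weights in $G_b^\circ$ sum to $0$ or $-1$. Each half has at least $m/3$ references, so the squared weights sum to at most $T+3T^2/m\le4T^2/m$. For fixed vectors $a,u$, independence of the requests and (5) give
$$\mathbb E(a^\top G_b^\circ u)^2\le\Big(\sum c_t^2+\big(\sum c_t\big)^2\Big)(1+\kappa)|a|^2|u|^2\lesssim\frac{T^2}m|a|^2|u|^2 .\tag{6}$$

The matrix $G_b^\circ$ is independent of $(A_b,B_b,v,h)$, whichever half contains the probe. Condition on that tuple, on the event $A_b,B_b\preceq2I$. Apply (6) with $u=B_bh$, first for $a=A_bv$ and then for $a=A_be_i$, $i\le k$.

Let $\Delta^\circ$ be (1) with $G_b^\circ$ in place of $G_b$. Step 1, (5) and (4) yield
$$\mathbb E\,\mathbf 1_{\mathcal G}\big[(v^\top\Delta^\circ h)^2+|\Delta^\circ h|^2\big]\lesssim\frac{T^2}{m}\cdot\frac{\mathbb E|v|^2|h|^2+k\,\mathbb E|h|^2}{(kk')^2}\lesssim\frac{\varepsilon T}m\le\rho .\tag{7}$$

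**Step 3: The probe's own edit.** Suppose the probe is $s\in I_b$. Put $\alpha_s=v_s^\top A_bv_s$ and $\beta_s=h_s^\top B_bh_s$. Then
$$(\Delta-\Delta^\circ)h_s=y_s\,\frac{\beta_s}{\bar\beta_b}\,\frac{A_bv_s}{\bar\alpha_b}.$$
Given the other half, the variables $\alpha_t$, $t\in I_b$, are i.i.d. and have average $\bar\alpha_b$. Their variance is at most $\kappa\|A_b\|_F^2\le4\kappa k$ when $A_b\preceq2I$. The same applies to the keys, so
$$\mathbb E\,\mathbf 1_{\mathcal G}(\alpha_s/\bar\alpha_b-1)^2\lesssim1/k,\qquad \mathbb E\,\mathbf 1_{\mathcal G}(\beta_s/\bar\beta_b-1)^2\lesssim1/k'.$$
The event $\mathcal G\cap\{\beta_s>2\bar\beta_b\}$ thus has probability $\lesssim1/k'$. On the rest of $\mathcal G$,
$$|v_s^\top(\Delta-\Delta^\circ)h_s-y_s|\le2\Big|\frac{\alpha_s}{\bar\alpha_b}-1\Big|+\Big|\frac{\beta_s}{\bar\beta_b}-1\Big|,\qquad |(\Delta-\Delta^\circ)h_s|\le\frac{16|v_s|}k .$$
On that event, both right-hand sides have second moment $\lesssim1/k+1/k'\lesssim\varepsilon$.

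**Step 4: Nonlinearity.** Given its own triple $(v,h,y)$, the probe's function $f$ is independent of all other triples. Conditioning on all triples, we may therefore apply Assumption 3.1(b) at $\delta=\Delta h$. It bounds the capped squared remainder $\min\{1,(f(\Delta h)-v^\top\Delta h)^2\}$ in conditional mean by $\kappa|\Delta h|^2$, which Steps 2 and 3 control.

The excluded events have probability $\lesssim\varepsilon$, and losses are at most one. Summing the contributions gives $\mathrm{Fgt}+\mathrm{Dmg}\lesssim\rho$.

For part (c), the summands of $G_b^\circ$ have mean zero and weights in $\{0,1\}$. Then (6) holds with $T$ in place of $T^2/m$, so the bound (7) becomes $\varepsilon$. No edit is given up, and the other steps are unchanged. ∎

### B.2. Proof of Theorem 3.2: Lower Bounds

The construction is symmetric in $v$ and $h$, so assume $d\le d_h$. Let $p=d+d_h$, and draw $\Omega^{-1}\sim\mathrm{Wishart}_p(p+N,I)$. Given $\Omega$, take $x=(v,h)\sim\mathcal N(0,\Omega)$, $y=1$ and linear scores. Every such law lies in $\mathcal P_2\subseteq\mathcal P_\kappa$.

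Let $X=[V\ H]$ be the $N\times p$ data matrix, and let $S=X^\top X$. We use two standard facts (see Dickey, 1967).

- Given $X$, a fresh sample is distributed as $(I+S)^{1/2}g/\sqrt\chi$, where $g\sim\mathcal N(0,I_p)$ and $\chi\sim\chi^2_{2N+1}$ are independent.
- Marginally, $X$ is distributed as $\Theta^{-1/2}[Z_v\ Z_h]$, where $\Theta\sim\mathrm{Wishart}_N(2N,I)$ and the standard Gaussian matrices $Z_v,Z_h$ are all independent. Indeed, both laws have density proportional to $\det(I+XX^\top)^{-(p+2N)/2}$.

**Step 1: What small damage forces.** Fix $X$ and $\Delta$, and put
$$u_s=v_s^\top\Delta h_s,\qquad M=\frac12\begin{pmatrix}0&\Delta\\\Delta^\top&0\end{pmatrix}.$$
The fresh score is $\xi/\chi$, where $\xi=g^\top(I+S)^{1/2}M(I+S)^{1/2}g$. Since $\operatorname{tr}M=0$, the mean of $\xi$ is $\sum_{s\le N}u_s$. Its variance is $2Q$, where
$$Q=\|M\|_F^2+2\|XM\|_F^2+\|XMX^\top\|_F^2\ \ge\ \tfrac12\|\Delta\|_F^2+\tfrac12\|H\Delta^\top\|_F^2+\sum_su_s^2 .\tag{8}$$
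By (T2) and the Paley–Zygmund inequality, $\xi^2\ge\frac12\mathbb E\xi^2$ with probability bounded below. Independently, $\chi\le6N$ with probability at least $1/2$. The damage conditional on $(X,\Delta)$ is therefore
$$\gtrsim\ \min\Big\{1,\ \frac{(\sum_su_s)^2+Q}{N^2}\Big\}.\tag{9}$$

**Step 2: Small sets cannot cancel the sum.** Put $K=\min(N,d)\min(N,d_h)\le4T/\varepsilon$. We claim that with probability at least $1/2$ over $X$, every $\Delta$ and every $I\subseteq\{1,\dots,N\}$ satisfy
$$\Big|\sum_{s\in I}u_s\Big|\lesssim\sqrt Q\,\Big(1+\frac{\sqrt{|I|K}}N\Big).\tag{10}$$

*Case $N\le d$.* Here $K=N^2$, and (10) follows from Cauchy–Schwarz and the last term of (8).

For the other cases, condition on $\Theta$ with $\|\Theta^{-1}\|\lesssim1/N$. By (T3), this event has probability at least $0.9$, after enlarging the constant to cover $N<20$. Let $V_I,H_I$ be $V,H$ with the rows outside $I$ set to zero.

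As a function of $Z_v$, the norm $\|V_I\|_F$ has mean $\lesssim\sqrt{|I|d/N}$ and Lipschitz constant $\lesssim N^{-1/2}$. Apply (T4) with $t$ a large multiple of $\sqrt N$, and take a union bound over the $2^N$ sets. Doing the same for $H$, with probability at least $0.9$ every $I$ satisfies
$$\|V_I\|_F\lesssim1+\sqrt{|I|d/N},\qquad \|H_I\|_F\lesssim1+\sqrt{|I|d_h/N}.$$

*Case $d<N\le d_h$.* Here $K=dN$. Use $|\sum_Iu_s|\le\|V_I\|_F\|H\Delta^\top\|_F$ and (8).

*Case $N>d_h$.* Here $K=dd_h$, and $\|H\|\lesssim1$ with probability at least $0.9$. Condition on $H$ as well. As a function of $Z_v$, the norm
$$\|V_I^\top H_I\|_F=\|Z_v^\top\Theta^{-1/2}H_I\|_F$$
has Lipschitz constant $\lesssim N^{-1/2}$ and mean $\lesssim\sqrt{d/N}\,\|H_I\|_F\lesssim1+\sqrt{|I|K}/N$. The same union bound makes this estimate hold for the norm itself, for all $I$, with probability at least $0.9$. Now use $|\sum_Iu_s|\le\|V_I^\top H_I\|_F\|\Delta\|_F$ and (8). This proves the claim.

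**Step 3: Conclusion.** Suppose $X$ satisfies (10). Suppose also that some $\Delta$ has conditional forgetting plus damage at most $\eta\rho$, for a small constant $\eta\le1/8$.

At most $4\eta\rho T$ edits then have $u_s<1/2$. Let $I$ consist of these edits and the warm-up requests. Thus $|I|\le r+\rho T$ and $\sum_{s\notin I}u_s\ge T/4$. For small $\eta$, (9) gives $(\sum_su_s)^2+Q\lesssim\eta\rho T^2$. Hence
$$\frac T4\le\Big|\sum_su_s\Big|+\Big|\sum_{s\in I}u_s\Big|\lesssim\sqrt\eta\,T\Big(1+\sqrt{\frac{\rho r}{\varepsilon T}+\frac{\rho^2}\varepsilon}\Big)\le3\sqrt\eta\,T .$$
This is impossible for small $\eta$. Every editor therefore has error at least $\eta\rho/2$ on average over $\Omega$, which proves (a).

For (b), replace $\rho$ by $\min\{1,\varepsilon T/r\}$ and suppose only that the conditional damage is at most $\eta\rho$. Take $I$ to be the warm-up requests alone. The term $\rho^2/\varepsilon$ disappears, and the same contradiction follows. ∎

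### B.3. A Reduction for the Independent Gaussian Model

From now on, $V$ is the $N\times d$ matrix of gradients and $S=V^\top V$. A prime denotes the analogous quantity for the keys.

**Lemma B.1.**

*(i) Put independent integrable priors on $\Sigma$ and $C$. Let $\bar\Sigma=\mathbb E[\Sigma\mid V]$ and $j=\mathbb E\operatorname{tr}(S\bar\Sigma^{-1})/N$. Any editor with $\gamma\ge1$ has average damage $\mathrm{Dmg}_2\ge T/(jj')$.*

*(ii) Let $A=A(S)\succeq0$ satisfy $\operatorname{tr}(SA)=N$, and let $B$ do the same for the keys. Then $\Delta=AGB$ has $\gamma=1$ and $\mathrm{Dmg}_2=Taa'$, where $a=\mathbb E\operatorname{tr}(\Sigma ASA)/N$.*

*Proof.* (i) The posteriors of $\Sigma$ and $C$ are independent, so the average damage is $\mathbb E\operatorname{tr}(\bar\Sigma\Delta\bar C\Delta^\top)$. By Cauchy–Schwarz,
$$T^2\le(\mathbb E\langle G,\Delta\rangle)^2\le\mathbb E\operatorname{tr}(\bar\Sigma^{-1}G\bar C^{-1}G^\top)\cdot\mathbb E\operatorname{tr}(\bar\Sigma\Delta\bar C\Delta^\top).$$
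The random signs remove the cross terms in the first factor. By exchangeability, that factor equals $Tjj'$.

(ii) Exchangeability gives $\mathbb Ev_s^\top Av_s=1$ and $\mathbb Ev_s^\top A\Sigma Av_s=a$. The signs again remove the cross terms, and independence of keys and gradients gives both formulas. ∎

### B.4. Proof of Theorem 3.3

**Upper bound.** Write $J=J_d(N)$ and $k=\min(d,N-2)$. Since $\sum_{i\le k}w_i=NJ$, the matrix (2) has $\operatorname{tr}(SA)=N$. With $\Sigma_k$ the leading block of $\Sigma$,
$$\operatorname{tr}(\Sigma ASA)=J^{-2}\sum_iw_i^2\,(L^{-1}\Sigma_kL^{-\top})_{ii}.$$
A lower triangular change of coordinates reduces to $\Sigma_k=I$. The $i$-th diagonal entry is then $(1+|\hat\beta|^2)/\mathrm{RSS}$, for the regression of column $i$ of $V$ on the earlier columns.

Here $\mathrm{RSS}\sim\chi^2_{N-i+1}$ is independent of $\hat\beta$, and $\mathbb E|\hat\beta|^2=(i-1)/(N-i)$ by the inverse Wishart mean. The entry therefore has mean $1/w_i$. So $a=1/J$, and Lemma B.1(ii) gives the stated damage.

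For forgetting, put $P=VAV^\top$. Its law is invariant under orthogonal conjugation. Also $\operatorname{tr}P=N$ and $\operatorname{tr}P^2\le N\|P\|\le N^2/J$. The fourth moments of the sphere give, for $s\ne t$,
$$\mathbb EP_{ss}^2=\frac{N^2+2\operatorname{tr}P^2}{N(N+2)}\le1+\frac2J,\qquad \mathbb EP_{st}^2=\frac{\operatorname{tr}P^2-N}{(N-1)(N+2)}\le\frac1J .$$
Since $v_s^\top\Delta h_s=\sum_{t>r}y_tP_{st}P'_{st}$, we obtain
$$\mathrm{Fgt}_2\le\frac{2J+2J'+T+3}{JJ'}.$$
For $r=0$, we have $J,J'\le(T-2)/3$, so this is at most $3T/(JJ')$.

**Lower bound.** By Lemma B.1(i), it suffices to find priors with $j\to J_d(N)$. Operator convexity of the inverse gives $\operatorname{tr}(S\bar\Sigma^{-1})\le\mathbb E[\operatorname{tr}(S\Sigma^{-1})\mid V]$, and $\operatorname{tr}(S\Sigma^{-1})\sim\chi^2_{Nd}$. The left-hand sides are thus uniformly integrable over priors, and convergence in probability suffices.

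Let the subscript $i$ denote leading $i\times i$ blocks. By induction on $i$, we construct integrable priors along which, in probability,
$$\operatorname{tr}(S_i\bar\Sigma_i^{-1})\to\sum_{q\le\min(i,N-2)}w_q,\qquad 1+\operatorname{tr}(\bar\Sigma_iS_i^{-1})\to\frac{N-1}{N-i-1}.\tag{11}$$
The second limit is claimed only for $i\le N-2$. The case $i=0$ is trivial.

Generate coordinate $i$ as $\beta^\top v_{<i}+\sigma g$, with $g$ standard normal. Take $\beta\sim\mathcal N(0,MI)$ and $\log\sigma$ uniform on $[0,U]$, independently of each other and of $\Sigma_{i-1}$. Let $X$ hold the first $i-1$ columns of $V$, and let $x$ be column $i$.

Under the posterior, $\Sigma_{i-1}$ is independent of $(\beta,\sigma)$, and its law depends only on $X$. Write $\bar\beta$ for the posterior mean of $\beta$. The Schur complement of $\bar\Sigma_{i-1}$ in $\bar\Sigma_i$ is
$$c=\mathbb E[\sigma^2\mid X,x]+\operatorname{tr}\big(\bar\Sigma_{i-1}\operatorname{Cov}(\beta\mid X,x)\big).$$
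By block inversion, the two traces in (11) increase by
$$\frac{|x-X\bar\beta|^2}{c}\qquad\text{and}\qquad\frac{c+(\bar\beta-\hat\beta)^\top\bar\Sigma_{i-1}(\bar\beta-\hat\beta)}{\mathrm{RSS}}.\tag{12}$$
The second expression applies for $i\le N$, with $\hat\beta$ and $\mathrm{RSS}$ from the regression of $x$ on $X$. We let $M\to\infty$, then $U\to\infty$, and then move along the priors for $i-1$.

*Case $i\le N$.* Given $(X,\sigma)$, the statistic $\hat\beta\sim\mathcal N(0,MI+\sigma^2S_{i-1}^{-1})$ is independent of $\mathrm{RSS}\sim\sigma^2\chi^2_{N-i+1}$. As $M\to\infty$, we have $\hat\beta=O_P(\sqrt M)$, and the following hold uniformly on the compact range of $\sigma$:

- the likelihood ratio of $\hat\beta$ between any two values of $\sigma$ tends to $1$;
- the posterior mean of $\beta$ given $\sigma$ is $(S_{i-1}+\sigma^2I/M)^{-1}S_{i-1}\hat\beta=\hat\beta+O_P(M^{-1/2})$;
- the posterior covariance of $\beta$ given $\sigma$ tends to $\sigma^2S_{i-1}^{-1}$.

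Hence $\bar\beta-\hat\beta\to0$ and $c\to\mathbb E[\sigma^2\mid\mathrm{RSS}]\,(1+\operatorname{tr}(\bar\Sigma_{i-1}S_{i-1}^{-1}))$.

Given $\mathrm{RSS}$, the ratio $\mathrm{RSS}/\sigma^2$ is a $\chi^2_{N-i+1}$ variable conditioned on $[e^{-2U}\mathrm{RSS},\mathrm{RSS}]$. As $U\to\infty$, these endpoints tend to $0$ and $\infty$ in probability. So $\mathbb E[\sigma^2\mid\mathrm{RSS}]/\mathrm{RSS}$ tends to $1/(N-i-1)$ for $i\le N-2$, and to $\infty$ for $i\in\{N-1,N\}$.

For $i\le N-2$, the induction hypothesis now shows that the increments (12) tend to $w_i$ and $1/w_i$. This gives (11), because $\frac{N-1}{N-i}+\frac1{w_i}=\frac{N-1}{N-i-1}$. For $i\in\{N-1,N\}$, the first increment tends to zero.

*Case $i>N$.* Now $XX^\top$ is invertible. Uniformly in $\sigma$,
$$x-X\,\mathbb E[\beta\mid X,x,\sigma]=\sigma^2(\sigma^2I+MXX^\top)^{-1}x=O_P(M^{-1/2}).$$
Since $c\ge1$, the first increment tends to zero.

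A diagonal sequence of priors completes the induction. ∎

### B.5. Proof of Theorem 3.4

In the eigenbasis of $\Sigma$, write $V=Z\Lambda^{1/2}$ with $Z$ standard Gaussian. For a cut index $q$, subscripts $1$ and $2$ denote coordinates $\le q$ and $>q$. Put $\bar\Lambda=\operatorname{diag}(\min(\lambda_j,\lambda_q))$ and $\bar\Gamma=Z\bar\Lambda Z^\top$.

We first extend (T3). For $\mu\in[0,1]^d$ with sum $s$,
$$\big\|\lambda_{\max}(Z\operatorname{diag}(\mu)Z^\top)\big\|_{L^4}\lesssim N+s,\qquad \big\|\lambda_{\min}(Z\operatorname{diag}(\mu)Z^\top)^{-1}\big\|_{L^4}\lesssim\frac1s\quad\text{if }s\ge2N.\tag{13}$$
Both left-hand sides are convex and monotone in $\mu$. Raise or lower $\mu$, respectively, until its sum is an integer. It is then a convex combination of zero–one vectors with that sum, and (T3) applies to each.

**Lower bound.** Give the eigenvectors the Haar prior. Reflection in the row space of $V$ preserves the posterior, so $\bar\Sigma$ preserves that space. Therefore
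$$v_1^\top\bar\Sigma^{-1}v_1=\max_{u\in\operatorname{row}(V)}(2v_1^\top u-u^\top\bar\Sigma u).$$
Move the posterior expectation outside the maximum by Jensen's inequality, and write $u=V^\top\alpha$. This gives
$$j\le\mathbb E\max_\alpha\frac{(e_1^\top Z\Lambda Z^\top\alpha)^2}{\alpha^\top Z\Lambda^2Z^\top\alpha}.$$
If $d\le2N$, Cauchy–Schwarz bounds this by $d=R_{2N}(\Sigma)$.

Otherwise cut at $q=2N$. Use Cauchy–Schwarz on the first $q$ coordinates and the operator norm on the rest. By (13) and $\operatorname{tr}\bar\Lambda\ge2N\lambda_q$,
$$j\le2q+2\,\mathbb E\frac{\|\bar\Gamma\|^2}{\lambda_{\min}(Z\bar\Lambda^2Z^\top)}\lesssim N+\frac{(\operatorname{tr}\bar\Lambda)^2}{\operatorname{tr}\bar\Lambda^2}\lesssim R_{2N}(\Sigma).$$
Lemma B.1(i) gives the lower bound.

**Upper bound.** For the matrix (3), $\operatorname{tr}(SA)=N$ and
$$a=\frac N{k^2}\,\mathbb E\sum_{k<i\le2k}\frac{u_i^\top\Sigma u_i}{l_i}.$$
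We show that $a\lesssim1/R_k(\Sigma)$. This suffices by Lemma B.1(ii), since either $k=\lfloor N/4\rfloor$ or $R_k\ge k\ge d/3$.

*Case $R_k\le100k$.* Cut at $q=2k$, and put $\sigma=s_{\min}(Z_1)$. For $i\le q$, the vector $x=\Lambda^{1/2}u_i$ satisfies
$$|Zx|^2=l_i,\qquad |x_2|^2\le\lambda_q,\qquad |Z_2x_2|^2\le\|\bar\Gamma\| .$$
Hence $\sigma^2|x_1|^2\le2l_i+2\|\bar\Gamma\|$. Also $l_i\ge l_q\ge\max\{\lambda_q\sigma^2,\lambda_{\min}(\bar\Gamma)\}$, so
$$\frac{u_i^\top\Sigma u_i}{l_i}=\frac{|x|^2}{l_i}\le\frac{3+2\|\bar\Gamma\|/l_q}{\sigma^2}.$$
Use the first lower bound on $l_q$ if $\operatorname{tr}\bar\Lambda<2N\lambda_q$, and the second otherwise. By (13) and (T3), the ratio $\|\bar\Gamma\|/l_q$ is bounded in $L^2$. The display thus has mean $\lesssim1/N$, and $a\lesssim1/k\lesssim1/R_k$.

*Case $R_k>100k$.* Now $d>100k$, so $k=\lfloor N/4\rfloor\ge N/5$. Cut at $q=k$, and again put $\sigma=s_{\min}(Z_1)$. From $R_k\le(\operatorname{tr}\bar\Lambda)^2/(k\lambda_k^2)$, we get $\operatorname{tr}\bar\Lambda\ge10k\lambda_k\ge2N\lambda_k$.

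Let $\alpha_i$ be the unit eigenvectors of $Z\Lambda Z^\top$, so that $u_i^\top\Sigma u_i/l_i=|\Lambda Z^\top\alpha_i|^2/l_i^2$. Put $\tau=\operatorname{tr}\Lambda_2$ and $E=Z_2\Lambda_2Z_2^\top-\tau I$. The eigenvalue equation reads
$$Z_1(\Lambda_1Z_1^\top\alpha_i)=(l_i-\tau)\alpha_i-E\alpha_i .$$
For $i>k$, interlacing places $l_i-\tau$ between the $i$-th and $(i-k)$-th largest eigenvalues of $E$. Thus $\sum_{i>k}(l_i-\tau)^2\le2\|E\|_F^2$, and
$$\sum_{k<i\le2k}\frac{u_i^\top\Sigma u_i}{l_i}\le\frac{6\sigma^{-2}\|E\|_F^2+\|Z_2\Lambda_2\|_F^2}{\lambda_{\min}(\bar\Gamma)^2}.$$
Direct computation gives $\mathbb E\|E\|_F^2=N(N+1)\operatorname{tr}\Lambda_2^2$ and $\mathbb E\|Z_2\Lambda_2\|_F^2=N\operatorname{tr}\Lambda_2^2$. By Hölder's inequality, (T2), (T3) and (13), the last display has mean
$$\lesssim\frac{N\operatorname{tr}\Lambda_2^2}{(\operatorname{tr}\bar\Lambda)^2}\le\frac N{R_k}.$$
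Since $k\ge N/5$, this gives $a\lesssim1/R_k$. ∎

### B.6. Proof of Proposition 5.1

Put $\Phi=\sum_{s>r}\mathbb E\,\phi_s^\top C\phi_s$. Independence and the random signs give
$$\mathrm{Dmg}_2=\operatorname{tr}(P^\top\Sigma P\Sigma)\,\Phi,\qquad T\gamma=\operatorname{tr}(P\Sigma)\sum_{s>r}\mathbb E\,\phi_s^\top h_s .$$
Since $\mathbb Eh^\top C^{-1}h=d_h$, Cauchy–Schwarz bounds the absolute value of the last sum by $\sqrt{Td_h\Phi}$. Eliminating $\Phi$ proves the inequality. Equality holds for $\phi_s=C^{-1}h_s/(d_h\operatorname{tr}P\Sigma)$. ∎
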